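# Inertia against relaxation on every orbit of the Krasnosel'skiĭ-Mann iteration

Claude

*Autonomous unpublished manuscript*

**Abstract** The known conditions on inertial factors guarantee convergence of the Krasnosel'skiĭ-Mann iteration in Hilbert spaces, but they do not say what the factors gain on a given problem. We determine this gain, up to a multiple of the first residual. Let the coefficient $\alpha\in(0,1]$ and the inertial factor $t\in[0,1)$ be constant, with $\lambda^*:=\alpha(1-t+2t^2)/(1-t)^2<1$. For every non-expansive $T$, the $k$-th inertial iterate, started at rest from $x_0$, lies within $C\|x_0-T(x_0)\|$ of the plain iterate with coefficient $\lambda^*$ and index $\lfloor k(1-t)/(1-t+2t^2)\rfloor$. The constant $C$ depends only on $\alpha$ and $t$. To this accuracy, a positive inertial factor thus produces a slowed-down copy of a relaxed iteration. A similar statement holds for variable parameters under the usual conditions. To the same accuracy, the two inertial factors $5/9$ and $-2/9$ traverse every Douglas-Rachford orbit $3/2$ times as fast, and more factors give speeds arbitrarily close to $2$. In infinite dimension, no deterministic method that only evaluates $T$ exceeds $2$. For these constant factors, polynomial convergence rates, taken uniformly over a ball about a fixed point, transfer with their exact constants.

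**Keywords** Non-expansive operator · Krasnosel'skiĭ-Mann iteration · inertial factor · relaxation · the Douglas-Rachford splitting

**Mathematics Subject Classification** 47H09 · 47J26 · 65K15

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space and let $T:\mathcal H\to\mathcal H$ be non-expansive. The Krasnosel'skiĭ-Mann iteration [15, 19]
$$z_0=x_0,\qquad z_{j+1}=(1-\lambda_j)z_j+\lambda_jT(z_j)\tag{1}$$
contains the proximal point algorithm and the Peaceman/Douglas-Rachford splitting [17]. The Douglas-Rachford case is $\lambda_j\equiv1/2$. Following Alvarez and Attouch [1], Maingé [18] introduced the inertial version
$$y_k=x_k+t_k(x_k-x_{k-1}),\qquad x_{k+1}=(1-\alpha_k)y_k+\alpha_kT(y_k).\tag{2}$$
We always start it at rest, that is, with $x_{-1}=x_0$.

Convergence conditions that do not involve the iterates were given by Boţ, Csetnek and Hendrich [4]. Dong [9] obtained the simple rule
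$$\alpha_k\in[0.5,1-\varepsilon],\qquad 0=t_0\le t_k\le t_{k+1}\le\frac{1-(1+\varepsilon)\alpha_k}{1+\alpha_k},\tag{3}$$
and reported that $t_k\equiv0.3$ improves the Douglas-Rachford splitting. With $\beta_k:=1/\alpha_k-1$, his proof shows that (3) implies
$$\liminf_{k\to\infty}\big\{\beta_k(1-t_k)-t_{k+1}(1+t_{k+1})-\beta_{k+1}t_{k+1}(1-t_{k+1})\big\}>0.\tag{4}$$
This is Hypothesis B of Maulén, Fierro and Peypouquet [20].

Such conditions force a choice, since a larger inertial factor requires a smaller coefficient. Which choice is best for a given problem is singled out in [20] as a relevant question and is not pursued there. Worst-case bounds cannot settle it, because the problem at hand need not be a worst case.

In this article we compare (1) and (2) for each operator and each starting point. For constant parameters put
$$\lambda^*:=\alpha\,\frac{1-t+2t^2}{(1-t)^2},\qquad \kappa(t):=\frac{1-t}{1-t+2t^2}.\tag{5}$$
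Condition (4) then says exactly that $\lambda^*<1$. Under this condition we prove that the iteration (1) with $\lambda_j\equiv\lambda^*$ satisfies
$$\|x_k-z_{\lfloor\kappa(t)k\rfloor}\|\le C(\alpha,t)\,\|x_0-T(x_0)\|,\qquad k=0,1,\dots\tag{6}$$
The operator need not be smooth or contractive, and it need not have a fixed point. The error never grows beyond a fixed multiple of the first step, however long the orbit is. Since $\kappa(t)<1$ for $t>0$, the plain iteration passes the same places earlier. For the variable parameters (3), there is likewise a choice of the $\lambda_j$, independent of $T$ and $x_0$, that follows (2) to the same order of accuracy with no more steps (Theorem 4.3).

The situation changes with a second inertial factor. The iteration
$$y_k=x_k+\tfrac59(x_k-x_{k-1})-\tfrac29(x_{k-1}-x_{k-2}),\qquad x_{k+1}=\tfrac12\big(y_k+T(y_k)\big),\tag{7}$$
started at rest, stays within $C\|x_0-T(x_0)\|$ of the Douglas-Rachford iterate $z_{\lfloor3k/2\rfloor}$, with an absolute constant $C$. Among the iterations that are admissible in the sense of Sect. 3, the limit of such speeds is $1+1/\sqrt3$ for two factors and $2-\Theta(1/p)$ for $p$ factors. In infinite dimension, no deterministic method based on evaluations of $T$ exceeds $2$.

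Estimates like (6) are informative for slow problems, whose solutions are many step lengths away. For constant factors we also derive statements at arbitrarily high accuracy. For example, suppose that the Douglas-Rachford error over a ball about a fixed point behaves like $\ell k^{-\nu}$. Then the error of (7) behaves like $\ell(3k/2)^{-\nu}$.

Let us describe the closest earlier work. Iutzeler and Hendrickx [10] compare inertia with relaxation through the eigenvalues of affine operators; see also [20, Example 10]. Poon and Liang [24, 25] explain failures of inertia by locally spiralling orbits, and observe that a second, negative factor can help. Convergence with several factors is studied in [7, 11]. For smooth problems and small steps, multistep methods are known to behave like one-step methods [12], and fixed momentum like a rescaled gradient step [14, 26].

For general non-expansive operators, the classical tools of comparison are Chernoff's lemma [6, 21] and Kobayashi's inequality [13]; see also [2]. They give errors of order $\sqrt k\,\|x_0-T(x_0)\|$. This is too large to tell two relaxation coefficients apart. Errors that are uniform in time are known for the implicit Euler scheme applied to sub-differentials [23]. We are not aware of an estimate like (6) for arbitrary non-expansive operators.

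Section 2 collects preliminary facts, and Sect. 3 introduces admissible schemes. Section 4 proves the comparison theorem and applies it to (2). Section 5 treats the Douglas-Rachford splitting, Sect. 6 treats rates of convergence, and Sect. 7 concludes. One lemma is proved in the Appendix.

## 2 Preliminary Results

We assume $\dim\mathcal H\ge2$. An operator on a closed affine subset, as in [9], is reduced to our setting by a translation. Put $F:=I-T$. Non-expansiveness of $T$ is equivalent to
$$\langle F(x)-F(y),x-y\rangle\ge\tfrac12\|F(x)-F(y)\|^2,\qquad\forall x,y\in\mathcal H.\tag{8}$$
In particular, $F$ is $2$-Lipschitz.

The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on the coefficients of the iterations. They never depend on $\mathcal H$, $T$, $x_0$ or the indices.

For the iteration (1) we write
$$b_j:=F(z_j),\qquad\sigma_j:=\sum_{i<j}\lambda_i,\qquad\pi_{ij}:=\langle b_j-b_i,z_j-z_i\rangle\ge\tfrac12\|b_j-b_i\|^2.$$

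**Lemma 2.1** *Assume $0<\inf\lambda_j\le\sup\lambda_j<1$. Then $\|b_j\|$ is non-increasing, and*
$$\sum_{i\ge0}\pi_{i,i+n}\le Cn^3\|b_0\|^2,\qquad n\ge1.$$

*Proof* Applying (8) to $z_j$ and $z_{j+1}=z_j-\lambda_jb_j$ gives the familiar inequality
$$\|b_{j+1}\|^2+(1/\lambda_j-1)\|b_{j+1}-b_j\|^2\le\|b_j\|^2.$$
Let $j=i+n$ and $i\le l<j$. By the Cauchy-Schwarz inequality, $\|b_j-b_l\|^2\le Cn(\|b_i\|^2-\|b_j\|^2)$. Hence
$$-2\langle b_j-b_i,b_l\rangle=\|b_i\|^2-\|b_j\|^2+\|b_j-b_l\|^2-\|b_i-b_l\|^2\le Cn\big(\|b_i\|^2-\|b_j\|^2\big).$$
Since $z_j-z_i=-\sum_{i\le l<j}\lambda_lb_l$, we get $\pi_{ij}\le Cn^2(\|b_i\|^2-\|b_{i+n}\|^2)$. Summing over $i$ finishes the proof. ∎

## 3 Inertial Krasnosel'skiĭ-Mann iteration

Eliminating the points $x_k$ from (2) or (7) leads to a scheme of the form
$$y_k=x_0-\sum_{j<k}\gamma_{kj}a_j+\chi_k,\qquad a_j:=F(y_j),\tag{9}$$
with real coefficients $\gamma_{kj}$. The perturbations $\chi_k\in\mathcal H$ are needed only in Sect. 6. They are zero unless stated otherwise.

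**Definition 1** The scheme (9) is *admissible* if the following two conditions hold.

(A1) There are numbers $h_j$ with $0<\inf h_j\le\sup h_j<\infty$, and $q\in(0,1)$, such that $|\gamma_{kj}-h_j|\le Cq^{k-j}$.

(A2) There are $\delta>0$ and $k_0\ge0$ such that
$$Q(e):=\sum_kh_k\Big\langle e_k,\ \frac{1-h_k}{2}e_k+\sum_{j<k}(\gamma_{kj}-h_j)e_j\Big\rangle\ge\delta\sum_k\|e_k\|^2$$
for every finitely supported real sequence $e$ that vanishes for $k<k_0$.

Condition (A2) is a strict passivity condition, in the spirit of Dahlquist's stability theory [8]. It extends to $\mathcal H$-valued sequences by taking coordinates.

Let $e$ be any $\mathcal H$-valued sequence supported on $k<N$. Expanding the square gives
$$\sum_{k<N}h_k\Big\langle e_k,\tfrac12e_k+\sum_{j<k}\gamma_{kj}e_j\Big\rangle=\frac12\Big\|\sum_{k<N}h_ke_k\Big\|^2+Q(e).\tag{10}$$
The form $Q$ is bounded on $\ell^2$ by (A1). Splitting off the first $k_0$ terms of $e$ therefore gives
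$$Q(e)\ge\frac\delta2\sum_k\|e_k\|^2-C\sum_{k<k_0}\|e_k\|^2.\tag{11}$$

Put $v_k:=x_0-\sum_{j<k}h_ja_j$. If $z$ is a fixed point, then $\langle a_k,y_k-z\rangle\ge\frac12\|a_k\|^2$ by (8). Inserting (9) and using (10), we obtain, with perturbations allowed,
$$\tfrac12\|v_N-z\|^2+Q\big((a_k)_{k<N}\big)\le\tfrac12\|x_0-z\|^2+\sum_{k<N}h_k\langle a_k,\chi_k\rangle.\tag{12}$$

Weak convergence follows in the standard way.

**Proposition 1** *If the scheme is admissible and $T$ has a fixed point, then $\{y_k\}$ converges weakly to a fixed point.*

*Proof* By (11) and (12), $\{a_k\}$ is square summable. By (A1), so is $\{y_k-v_k\}$. For each fixed point $z$,
$$\|v_{k+1}-z\|^2\le\|v_k-z\|^2+2h_k\|a_k\|\,\|y_k-v_k\|+h_k^2\|a_k\|^2.$$
Hence $\lim\|y_k-z\|$ exists. The demiclosedness principle and Opial's lemma [3] give the claim. ∎

Now consider (2), with $\alpha_k\le1$, $\inf\alpha_k>0$, $t_k\ge0$ and $\sup t_k<1$. Put
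$$W_j:=1+t_{j+1}+t_{j+1}t_{j+2}+\cdots.$$
The differences $d_k=x_k-x_{k-1}$ satisfy $d_{k+1}=t_kd_k-\alpha_ka_k$. Thus (9) and (A1) hold with
$$h_j=\alpha_jW_j,\qquad h_j-\gamma_{kj}=\alpha_j\,t_{j+1}\cdots t_k\,(W_k-1)\ge0.\tag{13}$$

**Proposition 2** *If, in addition, $\{t_k\}$ converges and (4) holds, then (2) is admissible. In particular, it is admissible under (3).*

*Proof* Given $e$ as in (A2), define $d_0=0$ and $d_{k+1}=t_kd_k-\alpha_ke_k$. By (13), the inner sum in $Q(e)$ equals $t_k(W_k-1)d_k$. Eliminating $e_k$ gives
$$2Q(e)=\sum_k\Big[W_k\beta_k(d_{k+1}-t_kd_k)^2+W_k(W_k-1)\big(t_k^2d_k^2-d_{k+1}^2\big)\Big].$$
As in [9], we use $(d_{k+1}-t_kd_k)^2\ge(1-t_k)(d_{k+1}^2-t_kd_k^2)$. Since $W_k-1=t_{k+1}W_{k+1}$, the resulting coefficient of $d_{k+1}^2$ is
$$W_k\beta_k(1-t_k)-W_{k+1}\big[t_{k+1}(1+t_{k+1})+\beta_{k+1}t_{k+1}(1-t_{k+1})\big].$$
The sequence $\{W_k\}$ converges. So by (4) this coefficient exceeds a positive constant for all large $k$. Finally, $\sum e_k^2\le C\sum d_k^2$. ∎

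We call the scheme *stationary* if $\gamma_{kj}=\gamma_{k-j}$. Then $h_j\equiv h$ in (A1). Put $\Gamma(w):=\sum_{n\ge1}\gamma_nw^n$ and
$$R(w):=\frac{1-h}2+\sum_{n\ge1}(\gamma_n-h)w^n=\frac12+\Gamma(w)-\frac h2\,\frac{1+w}{1-w}.\tag{14}$$
Under (A1), $R$ is holomorphic near the closed unit disc. By Parseval's identity, (A2) holds if and only if $\operatorname{Re}R>0$ on the unit circle, and one may then take $k_0=0$. We define the *equivalent coefficient*
$$\lambda^*:=1-2R(1)=h+2\sum_{n\ge1}(h-\gamma_n).$$
It is less than $1$ for every admissible stationary scheme. For (2) with constant parameters, $h=\alpha/(1-t)$ and $h-\gamma_n=ht^{n+1}$. We recover (5), and $h/\lambda^*=\kappa(t)$.

## 4 Comparison of orbits

For an admissible scheme put
$$s_k:=\sum_{j<k}h_j,\qquad\eta_k:=\sum_{j<k}(h_j-\gamma_{kj}),\qquad M_k:=\sum_{j<k}h_j(h_j+2\eta_j).$$
The numbers $\eta_k$ are bounded. For the iteration (1), the analogues of $s_k$ and $M_k$ are $\sigma_m$ and $M'_m:=\sum_{j<m}\lambda_j^2$. We say that $\{\lambda_j\}$ *matches* the scheme if $0<\inf\lambda_j\le\sup\lambda_j<1$ and
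$$|M_k-M'_m|\le C\big(1+|s_k-\sigma_m|\big)\qquad\text{for all }k,m.\tag{15}$$

The next lemma concerns only the coefficients. Its proof, given in the Appendix, uses the potential-theoretic idea behind Skorokhod embeddings [5].

**Lemma 4.1** *If $\{\lambda_j\}$ matches an admissible scheme, there are numbers $p_{kj}\ge0$ such that*

*(i) $\sum_jp_{kj}=1$ and $p_{kj}\le Ce^{-c|s_k-\sigma_j|}$;*

*(ii) $\sum_kh_kp_{kj}=\lambda_j$;*

*(iii) $\big|\sum_jp_{kj}\sigma_j-(s_k-\eta_k)\big|\le Ce^{-cs_k}$.*

Our main theorem says that the two sequences $s_k$ and $M_k$ determine every orbit, up to a multiple of the first residual.

**Theorem 4.1** *Let $\{\lambda_j\}$ match an admissible scheme. Then, for every non-expansive $T$, every $x_0$ and all $k,m$, the iterates of (9) and (1) satisfy*
$$\|y_k-z_m\|\le C\big(1+|s_k-\sigma_m|\big)\|F(x_0)\|+C\Big(\sum_i\|\chi_i\|^2\Big)^{1/2}.$$

*Proof* We compare $y_k$ with the averages
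$$\bar z_k:=\sum_jp_{kj}z_j,\qquad\bar b_k:=\sum_jp_{kj}b_j.$$
These series converge, because $\|b_j\|\le\|b_0\|$ and $\|z_j-z_m\|\le|\sigma_j-\sigma_m|\,\|b_0\|$. We use throughout that the gaps of $\{s_k\}$ and $\{\sigma_j\}$ are bounded above and below.

*Step 1: the defect of the averages.* Put
$$\xi_k:=x_0-\sum_{i<k}\gamma_{ki}\bar b_i-\bar z_k=\sum_jc_{kj}b_j,\qquad c_{kj}:=\lambda_j\sum_{l>j}p_{kl}-\sum_{i<k}\gamma_{ki}p_{ij}.$$
We claim that
$$|c_{kj}|\le Ce^{-c|s_k-\sigma_j|},\qquad\Big|\sum_jc_{kj}\Big|\le Ce^{-cs_k}.\tag{16}$$
For $\sigma_j\ge s_k$, the first bound follows directly from Lemma 4.1(i). For $\sigma_j<s_k$, use (ii) to write
$$c_{kj}=-\lambda_j\sum_{l\le j}p_{kl}+\sum_{i<k}(h_i-\gamma_{ki})p_{ij}+\sum_{i\ge k}h_ip_{ij}.$$
Each of the three terms has the required decay, by (i) and (A1). The second bound in (16) is (iii), because $\sum_jc_{kj}=\sum_lp_{kl}\sigma_l-(s_k-\eta_k)$.

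*Step 2: the errors are summable.* Take $c$ small enough for both (i) and (16), and put
$$\Theta_k:=\sum_{i,j}e^{-c|s_k-\sigma_i|-c|s_k-\sigma_j|}\,\pi_{ij}.$$
Summing first over $k$ and then using Lemma 2.1 gives
$$\sum_k\Theta_k\le C\sum_{n\ge1}e^{-cn}\sum_i\pi_{i,i+n}\le C\|b_0\|^2.$$
The covariance of $b_j$ and $z_j$ satisfies
$$\theta_k:=\sum_jp_{kj}\langle b_j-\bar b_k,z_j-\bar z_k\rangle=\tfrac12\sum_{i,j}p_{ki}p_{kj}\pi_{ij}\in[0,C\Theta_k].$$
Moreover,
$$\xi_k=\Big(\sum_jc_{kj}\Big)\bar b_k+\sum_{i,j}c_{kj}p_{ki}(b_j-b_i).$$
Hence (16) and the Cauchy-Schwarz inequality give $\|\xi_k\|^2\le Ce^{-cs_k}\|b_0\|^2+C\Theta_k$. Altogether,
$$\sum_k\big(\theta_k+\|\xi_k\|^2\big)\le C\|b_0\|^2.\tag{17}$$

*Step 3: stability.* Put $e_k:=a_k-\bar b_k$. Apply (8) to $y_k$ and $z_j$, and average over $j$ with the weights $p_{kj}$. By convexity of the squared norm,
$$\langle e_k,y_k-\bar z_k\rangle+\theta_k\ge\tfrac12\|e_k\|^2.$$
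On the other hand,
$$y_k-\bar z_k=-\sum_{j<k}\gamma_{kj}e_j+\xi_k+\chi_k.\tag{18}$$
Substitute (18), multiply by $h_k$ and sum over $k<N$. By (10),
$$\frac12\Big\|\sum_{k<N}h_ke_k\Big\|^2+Q\big((e_k)_{k<N}\big)\le\sum_{k<N}h_k\big(\theta_k+\langle e_k,\xi_k+\chi_k\rangle\big).$$
Let $X^2:=\|b_0\|^2+\sum_i\|\chi_i\|^2$. Since $F$ is Lipschitz, induction in (9) shows that $\|e_k\|\le CX$ for $k<k_0$. Now (11), (17) and Young's inequality yield
$$\Big\|\sum_{k<N}h_ke_k\Big\|^2+\sum_{k<N}\|e_k\|^2\le CX^2\qquad\text{for all }N.$$
By (18) and (A1), $\|y_k-\bar z_k\|\le CX$. Finally,
$$\|\bar z_k-z_m\|\le\|b_0\|\sum_jp_{kj}|\sigma_j-\sigma_m|\le C\big(1+|s_k-\sigma_m|\big)\|b_0\|.\qquad∎$$

Without perturbations, the theorem implies $\|F(y_k)\|\le C\|F(x_0)\|$. Hence its estimate also holds for the points $x_k$ of (2) and (7).

For stationary schemes the comparison has a converse.

**Theorem 4.2** *Consider an admissible stationary scheme, the iteration (1) with a constant coefficient $\lambda\in(0,1]$, and integers $m(k)\ge0$. The following are equivalent.*

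*(a) There is $C$ such that $\|y_k-z_{m(k)}\|\le C\|F(x_0)\|$ for all non-expansive $T$, all $x_0$ and all $k$.*

*(b) $\lambda=\lambda^*$, and $m(k)-hk/\lambda^*$ is bounded.*

*Proof* The numbers $\eta_k$ converge geometrically, so $M_k=\lambda^*s_k+O(1)$. Also $M'_m=\lambda\sigma_m$. Thus (b) implies (15), and Theorem 4.1 gives (a).

Assume (a). Taking $T$ to be a translation shows that $\lambda m(k)=hk+O(1)$.

Next, identify a plane in $\mathcal H$ with $\mathbb C$. Let $T$ rotate it by a small angle $\phi$, and take $x_0=1$. With $f:=1-e^{\mathrm i\phi}$ we have
$$\sum_ky_kw^k=\frac1{(1-w)(1+f\Gamma(w))}.$$
As $\phi\to0$, the denominator tends to $1-w$ uniformly near a closed disc of radius $\varrho>1$. So it has exactly one zero $w_f=1+hf+O(f^2)$ in this disc. The residue theorem gives $y_k=(1+o(1))w_f^{-k}+O(\varrho^{-k})$, uniformly in $k$.

Since $\operatorname{Re}(1/f)=1/2$, the equation $1/f+\Gamma(w_f)=0$ and (14) give
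$$\frac h2\,\frac{|w_f|^2-1}{|1-w_f|^2}=\operatorname{Re}R(w_f)\to\frac{1-\lambda^*}2.$$
Now choose $\phi=k^{-1/2}$. Then $|y_k|^2\to e^{-h(1-\lambda^*)}$, whereas
$$|z_{m(k)}|^2=\big(1-4\lambda(1-\lambda)\sin^2(\phi/2)\big)^{m(k)}\to e^{-h(1-\lambda)}.$$
As $\|F(x_0)\|\le\phi\to0$, (a) forces $\lambda=\lambda^*$. ∎

We return to the iteration (2).

**Theorem 4.3** *Let $\alpha_k\le1$, $\inf\alpha_k>0$, $t_k\ge0$ and $\sup t_k<1$.*

*(i) If the parameters are constant and $\lambda^*<1$, then (6) holds for every non-expansive $T$ and every $x_0$.*

*(ii) Assume that (2) is admissible, as it is under (3). Then there are coefficients $\lambda_j$, bounded away from $0$ and $1$, and integers $m(k)\le k$, such that*
$$\|x_k-z_{m(k)}\|\le C\|x_0-T(x_0)\|$$
*for every non-expansive $T$, every $x_0$ and every $k$. If moreover $t_k\to t$, then for any $\varepsilon>0$ they can be chosen with $m(k)\le(\kappa(t)+\varepsilon)k$. The constant $C$ then depends on $\varepsilon$ as well.*

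*Proof* Part (i) follows from Proposition 2 and Theorem 4.2.

For (ii), fix $n$ and $k_1\ge k_0$, and divide the indices $k\ge k_1$ into consecutive blocks of length $n$. Until $n$ and $k_1$ have been chosen, constants do not depend on them. For a block $I$ put
$$S:=\sum_{k\in I}h_k,\qquad\Omega:=\sum_{k\in I}h_k(h_k+2\eta_k).$$
By (13), $\eta_k\ge0$, so $\Omega\ge S^2/n\ge cS$. Testing (A2) with the indicator of $I$ gives $S-\Omega\ge2\delta n-C$. Hence $c\le\Omega/S\le1-c$ when $n$ is large.

Let $m_I:=\lceil S^2/\Omega\rceil$. Then $cn\le m_I\le n$ and $0\le\Omega-S^2/m_I\le1$. Take $m_I$ copies of $S/m_I$. Add a number $\zeta$ to $\lfloor m_I/2\rfloor$ of them, and subtract it from as many others. For a suitable $\zeta=O(n^{-1/2})$, the resulting numbers have sum $S$ and sum of squares $\Omega$. They differ from $\Omega/S$ by $O(n^{-1/2})$, so they are bounded away from $0$ and $1$ when $n$ is large.

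Concatenate these groups to form $\{\lambda_j\}$. Let $m(k)$ be the sum of $m_I$ over the blocks contained in $[0,k)$. Then $m(k)\le k$. At the end of each block,
$$\sigma_{m(k)}=s_k-s_{k_1},\qquad M'_{m(k)}=M_k-M_{k_1}.$$
This implies (15) and the boundedness of $s_k-\sigma_{m(k)}$. Theorem 4.1 gives the estimate.

Suppose now that $t_k\to t$. Let $K$ be the matrix on $I$ with $K_{kk}=1$ and $K_{jk}=t^{|k-j|+1}$ for $j\ne k$. It is positive semidefinite, being a convex combination of the identity and $(t^{|k-j|})$. By (13), once $k_1$ is large enough for the given $n$, we have $\Omega=\langle h,Kh\rangle+O(1)$, where $h=(h_k)_{k\in I}$.

The row sums of $K$ equal $1+2t^2/(1-t)=1/\kappa(t)$, up to errors whose total is $O(1)$. Therefore
$$\langle h,Kh\rangle\ge\frac{\langle h,K\mathbf 1\rangle^2}{\langle\mathbf 1,K\mathbf 1\rangle}\ge\frac{S^2}{\kappa(t)n}-C.$$
So $m_I\le\kappa(t)n+C$, which is at most $(\kappa(t)+\varepsilon)n$ for large $n$. ∎

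*Remark 4.1* The strict inequality $\lambda^*<1$ is needed in (6). For $\alpha=1/2$ and $t=1/3$ we have $\lambda^*=1$. On a rotation by $\phi\in(0,\pi)$, the orbit of (1) then stays on a circle. The orbit of (2) tends to zero, because its characteristic equation
$$(4w-w^2)/3=2/(1+e^{\mathrm i\phi})$$
has no root with $|w|\le1$. Indeed, the right side has real part $1$ and differs from $1$, while the left side has real part less than $1$ on this disc except at $w=1$. Letting $\phi\to0$ contradicts (6).

*Remark 4.2* Estimate (6) does not compare the asymptotic linear rates on a well-conditioned problem. Let $T=\operatorname{diag}(-1,1/2)$. The best constant coefficient in (1) gives the rate $0.6$. The iteration (2) with $\alpha=1/2$ and $t=0.32$ gives about $0.566$.

## 5 Implications

Let $A$ and $B$ be maximal monotone, fix a scaling factor $\tau>0$, and put
$$T=(2J_{\tau B}-I)(2J_{\tau A}-I).$$
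Then (1) is the Peaceman/Douglas-Rachford splitting, and (2) is its inertial version from [9]. Since $J_{\tau A}$ is non-expansive, our estimates pass to the approximate solutions $J_{\tau A}(x_k)$. Table 1 evaluates (5) for the inertial Douglas-Rachford splitting.

**Table 1** Equivalent coefficient and relative speed for $\alpha=1/2$

| $t$ | 0.1 | 0.2 | 0.3 | 0.33 |
|---|---|---|---|---|
| $\lambda^*$ | 0.568 | 0.688 | 0.898 | 0.989 |
| $\kappa(t)$ | 0.978 | 0.909 | 0.795 | 0.755 |

Thus, in the sense of (6), the choice $t=0.3$ of [9] is the splitting with coefficient $44/49$, run at $35/44$ of its speed. The experiments in [9] also adapt the scaling factor, which we keep fixed.

Next consider $p$ constant inertial factors of either sign:
$$y_k=x_k+\sum_{l=1}^pt_l(x_{k+1-l}-x_{k-l}),\qquad x_{k+1}=\tfrac12\big(y_k+T(y_k)\big),\tag{19}$$
with $x_{-p}=\dots=x_0$. We say that (19) *follows the Douglas-Rachford iteration at speed $\kappa$* if Theorem 4.2(a) holds with $\lambda=1/2$ and $m(k)=\lfloor\kappa k\rfloor$. The same estimate then holds for $x_k$.

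Let $D_l(\phi):=1+2\sum_{n=1}^l\cos n\phi$ be the Dirichlet kernel, and put
$$\Pi(\phi):=1-\sum_{l=1}^pt_lD_l(\phi),\qquad\mu:=1-\sum_{l=1}^pt_l.$$

**Theorem 5.1** *(i) The iteration (19) is admissible if and only if $\Pi>0$ everywhere. In that case it follows the Douglas-Rachford iteration if and only if $\Pi(0)=\mu^2$, and the speed is $1/\mu$.*

*(ii) Let $\kappa_p$ be the supremum of these speeds over admissible iterations with $p$ factors. Then*
$$\kappa_1=1,\qquad\kappa_2=1+\frac1{\sqrt3},\qquad2-\frac8p\le\kappa_p\le1+\sqrt{\frac p{p+2}}.$$

*(iii) For $0\le s<(\sqrt3-1)/2$, the factors $t_1=s(3+s)/2$ and $t_2=-s(1+s)/2$ are admissible and give speed $1/(1-s)$. The choice $s=1/3$ is (7).*

*Proof* (i) Put $P(w):=1-\sum t_lw^l$. Since $x_{k+1}-y_k=-a_k/2$, generating functions give
$$\frac12+\Gamma(w)=\frac1{2(1-w)P(w)}.$$
For $w=e^{\mathrm i\phi}$ we have $\operatorname{Re}[(1-w)P(w)]=(1-\cos\phi)\Pi(\phi)$. Writing $[\,\cdot\,]$ for the mean over the circle, we also have
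$$[\Pi]=\mu=P(1),\qquad[(1-\cos\phi)\Pi]=1.\tag{20}$$
Condition (A1) means that $P$ has no zero in the closed unit disc. If $\Pi>0$, this follows from (20) and the minimum principle for $\operatorname{Re}[(1-w)P]$. Under (A1), formula (14) gives
$$\operatorname{Re}R(e^{\mathrm i\phi})=\frac{\Pi(\phi)}{4|P(e^{\mathrm i\phi})|^2},\qquad h=\frac1{2\mu},\qquad\lambda^*=1-\frac{\Pi(0)}{2\mu^2}.$$
The criterion after (14) and Theorem 4.2 now prove (i).

(iii) Let $p=2$ and $s=t_1+t_2$. The equation $\Pi(0)=\mu^2$ is equivalent to $t_2=-s(1+s)/2$. Then
$$\Pi(\phi)=1-2s-s^2-2s\cos\phi+2s(1+s)\cos^2\phi.$$
For $s>0$ its minimum is
$$\frac{(s+2)(1-2s-2s^2)}{2(1+s)},$$
which is positive exactly when $s<(\sqrt3-1)/2$. This proves (iii) and gives the value of $\kappa_2$.

(ii) For $p=1$, the equation $1-3t_1=(1-t_1)^2$ leaves $t_1=0$ and $t_1=-1$. The latter gives $\Pi(\pi)=0$. So $\kappa_1=1$.

By Fejér's inequality, a nonnegative trigonometric polynomial $g$ of degree at most $d$ satisfies $g(0)\le(d+1)[g]$. Apply this to $g=(1+\cos\phi)\Pi$. By (20),
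$$2\mu^2\le(p+2)(2\mu-1),$$
which is the upper bound for $1/\mu$.

For the lower bound we may assume $p\ge4$. Every cosine polynomial of degree at most $p$ with $[(1-\cos\phi)\Pi]=1$ arises from some $t_1,\dots,t_p$. This is because $D_0,\dots,D_p$ form a basis and $[(1-\cos\phi)D_l]=0$ for $l\ge1$.

Let $n\in\{p,p+1\}$ be even, and let $\Phi(\phi):=\sum_{|l|<n}(1-|l|/n)e^{\mathrm il\phi}$ be the Fejér kernel. For $\zeta\in[0,1/n]$ put
$$\Pi(\phi):=\frac1n+\zeta\Phi(\phi)+\zeta'\Phi(\phi-\pi),\qquad\zeta':=\frac{n-1-\zeta}{2n-1}.$$
This polynomial is positive and has the required normalization. Its mean satisfies $1/2<\mu\le1/2+2/n\le1$. Moreover, $\Pi(0)=1/n+n\zeta$ is less than $\mu^2$ at $\zeta=0$ and greater than $\mu^2$ at $\zeta=1/n$. So $\Pi(0)=\mu^2$ for some $\zeta$, and then $1/\mu\ge2-8/p$. ∎

By Proposition 1, all these admissible iterations converge weakly whenever $T$ has a fixed point. The limit $2$ is not due to the form (19), as the resisting-oracle argument of Nemirovsky and Yudin [22] shows.

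**Proposition 3** *Let $\mathcal H$ be infinite-dimensional, and let $k,m\ge0$. Suppose that a deterministic method, given $x_0=0$, evaluates $T$ at $k$ points and returns $\hat z$. Then there is an affine non-expansive $T$ with a fixed point for which the Douglas-Rachford iterate $z_m$ satisfies*
$$\|\hat z-z_m\|^2\ge\tfrac14\big(\lfloor m/2\rfloor-k-1\big)\|F(x_0)\|^2,\qquad\|F(x_0)\|=1.$$
*Thus an error of at most $C\|F(x_0)\|$ for all such $T$ requires $m\le2k+8C^2+3$.*

*Proof* We may assume $m\ge2k+4$. Let
$$T(x):=u_1+\sum_{l=1}^m\langle x,u_l\rangle u_{l+1},$$
where the orthonormal vectors $u_l$ are chosen while the method runs. Take $u_1$ arbitrarily. After the $i$-th query, choose $u_{i+1}$ orthogonal to $u_1,\dots,u_i$ and to all queries made so far. The answer to that query involves only $u_1,\dots,u_{i+1}$. At the end, choose $u_{k+2},\dots,u_{m+1}$ orthogonal to all earlier vectors, all queries and $\hat z$.

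The point $\sum_lu_l$ is fixed. By induction on the number of steps,
$$\langle z_m,u_l\rangle=2^{-m}\sum_{i\ge l}\binom mi,$$
which is at least $1/2$ for $l\le m/2$. The coordinates $k+2\le l\le m/2$ give the bound. ∎

## 6 Rates of convergence

We now remove the dependence on the first residual. Consider an admissible stationary scheme with $\lambda^*>0$, and put $\kappa:=h/\lambda^*$. Let the set $Z$ of fixed points be nonempty. Fix $z^*\in Z$ and $r>0$, and define
$$E_k:=\sup\{\operatorname{dist}(y_i,Z):\ i\ge k,\ \|x_0-z^*\|\le r\},\qquad N(\varepsilon):=\inf\{k:\ E_k\le\varepsilon r\}.$$
Define $E'_m$ and $N'(\varepsilon)$ in the same way for (1) with $\lambda_j\equiv\lambda^*$.

**Theorem 6.1** *(i) There is a constant $C$, depending only on the scheme, such that for all $\varepsilon>0$ and $0<\varepsilon'\le1$,*
$$N'(\varepsilon+\varepsilon')\le\kappa N(\varepsilon)+\frac C{\varepsilon'^2},\qquad N(\varepsilon+\varepsilon')\le\frac{N'(\varepsilon)}\kappa+\frac C{\varepsilon'^2}.$$

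*(ii) For every $\nu>0$,*
$$\limsup_{k\to\infty}\,(\kappa k)^\nu E_k=\limsup_{m\to\infty}\,m^\nu E'_m.$$
*If this value is finite, the lower limits agree as well. In particular, for $\ell>0$, $E'_m\sim\ell m^{-\nu}$ if and only if $E_k\sim\ell(\kappa k)^{-\nu}$.*

*Proof* We first show that, for $k\ge0$ and $n\ge1$,
$$E'_{\lfloor\kappa k\rfloor+2n}\le E_k+\frac{CE'_n}{\sqrt n},\qquad E_{k+3n}\le E'_{\lfloor\kappa k\rfloor}+\frac{C(E_n+q^{n/2}r)}{\sqrt n}.\tag{21}$$

An orbit of (1) stays in the ball, and its distance to $Z$ is non-increasing. It satisfies
$$\lambda^*(1-\lambda^*)\sum_{j\ge n}\|b_j\|^2\le\operatorname{dist}(z_n,Z)^2.$$
Since $\|b_j\|$ is non-increasing, $\|b_{2n}\|\le CE'_n/\sqrt n$. Starting the scheme at $z_{2n}$ and using Theorem 4.2 gives the first inequality in (21).

For the second, take an orbit of the scheme. By (12) with $k_0=0$, every $v_l$ lies in the ball, and $\sum\|a_j\|^2\le Cr^2$. In particular, $E_0\le Cr$. Put
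$$\rho_l^2:=\sum_{j\le l}q^{l-j}\|a_j\|^2,$$
so that $\|y_l-v_l\|+\|F(v_l)\|\le C\rho_l$. The tail $\{y_{l+k}\}_{k\ge0}$ solves (9) with starting point $v_l$ and perturbations
$$\chi_k=\sum_{j<l}(h-\gamma_{l+k-j})a_j,\qquad\sum_k\|\chi_k\|^2\le C\rho_l^2.$$
Theorem 4.1 therefore gives
$$\operatorname{dist}(y_{l+k},Z)\le E'_{\lfloor\kappa k\rfloor}+C\rho_l.\tag{22}$$
Apply (12) to the same tail, with $z$ the fixed point nearest to $v_l$. This gives $\sum_{j\ge l}\|a_j\|^2\le C(E_l^2+\rho_l^2)$. Since $\|a_j\|\le2E_j$, we obtain
$$\sum_{l\ge2n}\rho_l^2\le C\big(\rho_{2n}^2+E_n^2\big)\le C\big(E_n^2+q^nr^2\big).$$
Choosing $l\in[2n,3n]$ with the smallest $\rho_l$ in (22) proves (21).

Part (i) follows by taking $n$ of order $\varepsilon'^{-2}$.

For (ii), suppose that $m^\nu E'_m$ is bounded. With $k=n$, the second inequality in (21) shows that $U_n:=n^\nu E_n$ satisfies $U_{4n}\le C'+C'U_n/\sqrt n$ for some finite $C'$ and all large $n$. So $U_n$ is bounded along the powers of $4$, and hence for all $n$ because $E_n$ is monotone. The first inequality in (21) gives the converse in the same way.

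When both sequences are bounded, take $n=\lceil\epsilon k\rceil$ in (21). The last terms are then $o(k^{-\nu})$. Let $k\to\infty$ and then $\epsilon\to0$. Monotonicity of $E_k$ and $E'_m$ gives equality of the upper limits and of the lower limits. ∎

The additive terms in (i) are the same for all operators. For (2) with constant $t>0$, the theorem applies with $\kappa=\kappa(t)<1$ and favours the relaxed iteration. For (7) it applies with $\lambda^*=1/2$ and $\kappa=3/2$.

## 7 Conclusions

We have shown that, up to a multiple of the first residual, an admissible stationary scheme with $\lambda^*>0$ is a plain Krasnosel'skiĭ-Mann iteration run at a different speed. The convergence condition (4) for constant parameters says that this plain iteration has coefficient less than $1$. One positive inertial factor makes the speed less than $1$. Two suitably chosen factors of opposite signs accelerate every Douglas-Rachford orbit in this sense, and the best possible speed for any number of factors is $2$.

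Our constants are not optimized, and they cannot stay bounded at the edge of the admissible range. We have not treated factors that tend to $1$ or a varying scaling factor. Nor have we treated anchored methods such as Halpern's, which fall outside Definition 1 and improve the worst-case order of the residual [16].

## References

1. Alvarez, F., Attouch, H.: An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal. 9, 3–11 (2001)
2. Alvarez, F., Peypouquet, J.: Asymptotic equivalence and Kobayashi-type estimates for nonautonomous monotone operators in Banach spaces. Discrete Contin. Dyn. Syst. 25, 1109–1128 (2009)
3. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
4. Boţ, R.I., Csetnek, E.R., Hendrich, C.: Inertial Douglas-Rachford splitting for monotone inclusion problems. Appl. Math. Comput. 256, 472–487 (2015)
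5. Chacon, R.V., Walsh, J.B.: One-dimensional potential embedding. Séminaire de Probabilités X, Lecture Notes in Math. 511, 19–23 (1976)
6. Chernoff, P.R.: Note on product formulas for operator semigroups. J. Funct. Anal. 2, 238–242 (1968)
7. Combettes, P.L., Glaudin, L.E.: Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods. SIAM J. Optim. 27, 2356–2380 (2017)
8. Dahlquist, G.: G-stability is equivalent to A-stability. BIT 18, 384–401 (1978)
9. Dong, Y.D.: New inertial factors of the Krasnosel'skiĭ-Mann iteration. Set-Valued Var. Anal. 29, 145–161 (2021)
10. Iutzeler, F., Hendrickx, J.M.: A generic online acceleration scheme for optimization algorithms via relaxation and inertia. arXiv:1603.05398
11. Iyiola, O.S., Shehu, Y.: Convergence results of two-step inertial proximal point algorithm. Appl. Numer. Math. 182, 57–75 (2022)
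12. Kirchgraber, U.: Multi-step methods are essentially one-step methods. Numer. Math. 48, 85–90 (1986)
13. Kobayashi, Y.: Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. J. Math. Soc. Japan 27, 640–665 (1975)
14. Kovachki, N.B., Stuart, A.M.: Continuous time analysis of momentum methods. J. Mach. Learn. Res. 22 (2021)
15. Krasnosel'skiĭ, M.A.: Two remarks on the method of successive approximations. Uspekhi Mat. Nauk 10, 123–127 (1955)
16. Lieder, F.: On the convergence rate of the Halpern-iteration. Optim. Lett. 15, 405–418 (2021)
17. Lions, P.L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. 16, 964–979 (1979)
18. Maingé, P.-E.: Convergence theorems for inertial KM-type algorithms. J. Comput. Appl. Math. 219, 223–236 (2008)
19. Mann, W.R.: Mean value methods in iteration. Proc. Amer. Math. Soc. 4, 506–510 (1953)
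20. Maulén, J.J., Fierro, I., Peypouquet, J.: Inertial Krasnoselskii-Mann iterations. arXiv:2210.03791
21. Miyadera, I., Ôharu, S.: Approximation of semi-groups of nonlinear operators. Tôhoku Math. J. 22, 24–47 (1970)
22. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
23. Nochetto, R.H., Savaré, G., Verdi, C.: A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. Comm. Pure Appl. Math. 53, 525–589 (2000)
24. Poon, C., Liang, J.: Trajectory of alternating direction method of multipliers and adaptive acceleration. arXiv:1906.10114
25. Poon, C., Liang, J.: Geometry of first-order methods and adaptive acceleration. arXiv:2003.03910
26. Yuan, K., Ying, B., Sayed, A.H.: On the influence of momentum acceleration on online learning. J. Mach. Learn. Res. 17 (2016)

## A Proof of Lemma 4.1

Put $\tau_k:=\max\{s_k-\eta_k,0\}$. This differs from $s_k-\eta_k$ for only finitely many $k$. Define
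$$V_m:=\sum_j\lambda_j(\sigma_m-\sigma_j)_+-\sum_kh_k(\sigma_m-\tau_k)_+.$$
We first show that $V$ is bounded. The first sum equals $\frac12\sigma_m^2+\frac12M'_m$. Choose $n$ with $|s_n-\sigma_m|\le C$. The second sum equals
$$\sum_{k<n}h_k(\sigma_m-s_k+\eta_k)+O(1)=s_n\sigma_m-\tfrac12s_n^2+\tfrac12M_n+O(1).$$
By (15),
$$V_m=\tfrac12(\sigma_m-s_n)^2+\tfrac12(M'_m-M_n)+O(1)=O(1).$$
After adding a constant to $V$, we may assume $1\le V_m\le C$.

Let $L$ be the symmetric tridiagonal matrix given by
$$(Lg)_j:=\frac{g_{j+1}-g_j}{\lambda_j}-\frac{g_j-g_{j-1}}{\lambda_{j-1}},\qquad j\ge0,$$
where the second term is omitted for $j=0$. Then $L\mathbf 1=0$, and $L\sigma=(1,0,0,\dots)$.

For $\tau\ge0$, the image under $L$ of the sequence $j\mapsto(\sigma_j-\tau)_+$ is a probability vector. It is carried by the two points $\sigma_j$ adjacent to $\tau$, and its mean is $\tau$. Let $(\varphi_{kj})_j$ be this vector for $\tau=\tau_k$. Then
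$$(LV)_j=\lambda_j-\sum_kh_k\varphi_{kj}.\tag{23}$$

Now put $\Lambda:=\operatorname{diag}(\lambda_j)$ and $\mathcal L:=\Lambda-\operatorname{diag}(V_j)L$. This matrix is tridiagonal, with bounded entries, nonpositive off-diagonal entries and row sums $\lambda_j\ge c$. Dividing each row by its diagonal entry turns it into $I-\mathcal N$, where $\mathcal N$ is nonnegative and tridiagonal, with row sums at most $1-c$. The Neumann series thus provides an inverse $G$ of $\mathcal L$ with
$$0\le G_{ij}\le Ce^{-c|i-j|}.$$
This decay justifies the matrix products below. We define
$$p_{kj}:=\sum_i\varphi_{ki}G_{ij}\lambda_j.$$

Since $\mathcal L\mathbf 1=\Lambda\mathbf 1$, we have $\sum_jG_{ij}\lambda_j=1$. Together with the decay of $G$ and the bound $|\tau_k-s_k|\le C$, this gives (i).

By the symmetry of $L$ and (23), the sum of the $i$-th column of $\mathcal L$ is $\sum_kh_k\varphi_{ki}$. Hence
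$$\sum_kh_kp_{kj}=\lambda_j\sum_l(\mathcal LG)_{lj}=\lambda_j,$$
which is (ii).

Finally, $\mathcal L\sigma=\Lambda\sigma-(V_0,0,0,\dots)$ gives $\sum_jG_{ij}\lambda_j\sigma_j=\sigma_i+V_0G_{i0}$. Therefore
$$\sum_jp_{kj}\sigma_j=\tau_k+V_0\sum_i\varphi_{ki}G_{i0}=s_k-\eta_k+O(e^{-cs_k}),$$
which is (iii). ∎
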